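# Mean or Median? Implicit Clipping in the Trajectory of Unclipped SGD under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heavy-tailed noise, averaged SGD has polynomial tails, while gradient clipping needs a threshold and can move the target. We study a third option: run unclipped SGD once and return the coordinatewise median of its iterates. We consider smooth strongly convex objectives and possibly asymmetric noise with $p>2$ moments. Our main result shows that, to first order, this median is a weighted average of the *centered noise clipped at* $\lambda=\eta^{-1/2}$, where $\eta$ is the stepsize. Consequently, a single output has Gaussian error quantiles, up to a factor $1+\varepsilon$ and lower-order terms, for failure probabilities down to $e^{-c\eta N}$. Relative to Polyak–Ruppert averaging, the asymptotic variance is multiplied by exactly $\frac\pi2\log2\approx1.089$ in one dimension. In any dimension, its trace is multiplied by at most $(2+\pi)/4$. Averaging several quantiles brings the factor arbitrarily close to one. We also prove that the exponent in the stepsize condition and the order of the confidence range are sharp.

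## 1 Introduction

Polyak–Ruppert averaging gives stochastic gradient descent (SGD) the efficient asymptotic covariance [2]. Under heavy-tailed noise, however, one large gradient can dominate the average. Suvorikova et al. [1] quantify this effect and compare it with the costs of clipping. Clipping the whole gradient at a fixed level weakens the signal and can shift the limit. Their benchmark, *noise-centered clipping*, truncates only the noise. In a linear model it preserves the Polyak–Ruppert limit for thresholds
$$
\lambda=N^\beta,\qquad \frac1{2(p-1)}<\beta<\frac12. \tag{1.1}
$$
This benchmark is an oracle, because the noise is not observed separately from the gradient.

The lower bound for unclipped SGD in [1] concerns the plain average and explicitly excludes robust final aggregation. This suggests a question. *Can the effect of noise-centered clipping be recovered from one unclipped trajectory, by changing only the output?*

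We show that it can, and that the median of the iterates suffices. The following heuristic explains why. The iterates fluctuate on the scale $\sqrt\eta$. Put $\lambda=\eta^{-1/2}$. A noise value of size $J$ moves about $\eta^{-1}\log(1+J/\lambda)$ iterates to the other side of the optimum. The median responds only to this count, so it moves by about $\lambda\log(1+J/\lambda)/N$, whereas the average moves by $J/N$. The stepsize therefore acts as a clipping threshold for the noise alone.

**Contributions:**

- **The median clips the centered noise.** We prove a finite-sample representation of the median, and of averages of quantiles, as a weighted sum of clipped noise. It holds for nonquadratic objectives and state-dependent martingale noise, without symmetry or a density.

- **Gaussian quantiles at a small cost in variance.** The leading term of our deviation bound is the exact quantile of the limiting Gaussian law, up to a factor $1+\varepsilon$. The output uses neither the confidence level nor the noise scale. The median inflates the trace of the covariance by less than $29\%$, and by less than $9\%$ when the Hessian and the noise covariance commute. With more quantiles the loss tends to zero.

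- **Sharpness of the window.** For $\eta=N^{-\gamma}$ and $2<p<3$, our condition is $1/(p-1)<\gamma<1$. This is exactly (1.1) with $\lambda=\eta^{-1/2}$. For every $\gamma<1/(p-1)$, root-$N$ consistency of the median fails for a fixed noise law. The range $\log(1/\delta)\lesssim\eta N$ is also sharp in order.

**Related work.** Polynomial deviation terms for averaged SGD are established in [1, 3]. Clipped SGD removes them [4, 5]. For smooth strongly convex problems, Das et al. [5] obtain a leading error of order
$$
\mu^{-1}N^{-1/2}\Bigl(\operatorname{tr}\Sigma+\sqrt{\operatorname{tr}\Sigma\,\|\Sigma\|}\,\log(\delta^{-1}\log N)\Bigr)^{1/2},
$$
with a threshold depending on $\delta$, $\Sigma$, and the initial distance. Corollary 4.3 gives the fully sub-Gaussian leading term, with the efficient covariance and constant $1+\varepsilon$, without clipping. In exchange, we need more than two moments and local regularity, and we do not track how the required sample size depends on the dimension. Confidence amplification is another remedy, but it combines several runs or concurrent chains [6, 7].

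The closest idea is due to Minsker and Strawn [8]. They control the median of $k$ *independent* estimators through normal approximation. For median-of-means they obtain the variance factor $\pi/2$, and their bias term and confidence range correspond to ours with $k=\eta N$. Huber-type merging [8] and overlapping blocks [9] reduce the constant. Our iterates are strongly dependent, and one outlier can affect arbitrarily many of them, so the independent-block argument does not apply.

Gastwirth and Rubin [10] showed that positive correlation improves the relative efficiency of robust estimators for stationary Gaussian data. Our scalar constant is the Ornstein–Uhlenbeck case of that classical calculation. We prove that it governs heavy-tailed SGD, including at exponentially small failure probabilities.

The logarithmic response described above resembles Catoni's influence function [11]. Our proofs use the Ornstein–Uhlenbeck scaling of SGD [12], Lindeberg's method for martingales [13], the Poisson-equation approach to concentration [14], and Bahadur's inversion argument for quantiles [15].

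**Organization.** Section 2 fixes the model. Section 3 states the finite-sample results, and Section 4 identifies the limiting covariance. Section 5 treats sharpness. All proofs are in the appendices.

## 2 Problem Setting and Quantile Outputs

Let $F:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex and $L$-smooth, with minimizer $x^\star$. Starting from a deterministic $x_1$, unclipped SGD runs
$$
x_{k+1}=x_k-\eta\bigl(\nabla F(x_k)+\zeta_k\bigr),\qquad k=1,\dots,N.
$$
The noise $\zeta_k$ is adapted to a filtration $(\mathcal F_k)$. Write $\mathbb E_{k-1}=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$ and $R_0=\|x_1-x^\star\|$.

**Assumption 2.1 (conditional moments).** For some $p\in(2,3)$ and every $k$,
$$
\mathbb E_{k-1}\zeta_k=0,\qquad \bigl(\mathbb E_{k-1}\|\zeta_k\|^p\bigr)^{2/p}\le\sigma_p^2+K_0^2\|x_k-x^\star\|^2 .
$$

If this bound holds at an order $p\ge3$, it holds for every $p\in(2,3)$.

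**Assumption 2.2 (regularity at the optimum).** There are symmetric matrices $H,\Sigma\succ0$ such that, whenever $\|x-x^\star\|\le1$ and $\|x_k-x^\star\|\le1$,
$$
\|\nabla F(x)-H(x-x^\star)\|\le K_0\|x-x^\star\|^2,\qquad
\|\mathbb E_{k-1}\zeta_k\zeta_k^\top-\Sigma\|\le K_0\|x_k-x^\star\|.
$$

The noise conditions hold for i.i.d. samples if the stochastic gradient is in $L^p$, is Lipschitz in $L^p$, and has nonsingular covariance at $x^\star$. The Polyak–Ruppert covariance is $V^\star:=H^{-1}\Sigma H^{-1}$.

### 2.1 The output

Fix an integer $m\ge1$ and put $\nu_j=j/(m+1)$. Let $q_i(\nu)$ be the $\lceil\nu N\rceil$-th smallest of the $i$-th coordinates of $x_1,\dots,x_N$. Define
$$
(\widehat x_N)_i:=\frac1m\sum_{j=1}^m q_i(\nu_j).
$$
For $m=1$ this is the coordinatewise median. No initial iterates are discarded.

### 2.2 The clipped noise and the Gaussian scales

Throughout, $\delta\in(0,1/2]$ and
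$$
\lambda=\eta^{-1/2},\quad T=\eta N,\quad y_k=\lambda(x_k-x^\star),\quad \ell_\delta=\log\frac4\delta,\quad \ell_0=\log\frac{2+R_0}{\eta}.
$$
Constants $c,C>0$ depend only on $d,m,p,\mu,L,\sigma_p,K_0,H,\Sigma$ and may change between displays. A subscript $\varepsilon$ permits further dependence on $\varepsilon$.

With $\operatorname{clip}_\lambda(z)=z\min\{1,\lambda/\|z\|\}$, define
$$
\bar\zeta_k:=\mathbf 1\{\|x_k-x^\star\|\le1\}\bigl(\operatorname{clip}_\lambda(\zeta_k)-\mathbb E_{k-1}\operatorname{clip}_\lambda(\zeta_k)\bigr).
$$
This variable appears only in the analysis.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_j=\Phi^{-1}(\nu_j)$. For a unit vector $v$, put
$$
\Lambda=\int_0^\infty e^{-rH}\Sigma e^{-rH}dr,\qquad s_v(t)^2=\int_0^t v^\top e^{-rH}\Sigma e^{-rH}v\,dr,\qquad s_v^2=v^\top\Lambda v,
$$
$$
b_{v,\theta}(y)=\int_0^\infty\varphi\!\left(\frac{v^\top e^{-tH}y-\theta}{s_v(t)}\right)\frac{e^{-tH}v}{s_v(t)}\,dt. \tag{2.1}
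$$
The integrand has norm at most $Ce^{-\mu t}(1+t^{-1/2})$. It is Lipschitz in $(\theta,y)$, uniformly for $t$ bounded away from zero. Hence $b_{v,\theta}(y)$ is bounded and uniformly continuous in $(\theta,y)$.

Let $\mathbf e_i$ be the coordinate vectors and $s_i=s_{\mathbf e_i}$. Let $B(y)$ be the matrix whose $i$-th row is
$$
\frac1m\sum_{j=1}^m\frac{s_i}{\varphi(z_j)}\,b_{\mathbf e_i,\,s_iz_j}(y)^\top .
$$
For $Y\sim\mathcal N(0,\Lambda)$, set $V_m:=\mathbb E[B(Y)\Sigma B(Y)^\top]$.

Finally, $r_V(\delta)$ denotes the $(1-\delta)$-quantile of the norm of an $\mathcal N(0,V)$ vector. Gaussian concentration gives
$$
r_V(\delta)\le\sqrt{\operatorname{tr}V}+\sqrt{2\|V\|\log(1/\delta)}.
$$

## 3 Finite-Sample Guarantees

To first order, the error of averaged SGD with noise-centered clipping is $-N^{-1}\sum_kH^{-1}\bar\zeta_k$ [1, Appendix D]. Our first result gives the same expression for $\widehat x_N$, with bounded predictable weights $B(y_k)$ in place of $H^{-1}$. The Gaussian mean of these weights is $H^{-1}$; see Proposition 4.2.

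**Theorem 3.1 (implicit noise-centered clipping).** *Let Assumptions 2.1 and 2.2 hold. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, if*
$$
\eta\le c_\varepsilon,\qquad \ell_\delta+\ell_0\le c_\varepsilon\,\eta N, \tag{3.1}
$$
*then, with probability at least $1-\delta$,*
$$
\Bigl\|\widehat x_N-x^\star+\frac1N\sum_{k=1}^NB(y_k)\bar\zeta_k\Bigr\|
\le\varepsilon\sqrt{\frac{\ell_\delta}{N}}+C\lambda\frac{\ell_0}{N}+\frac{C}{\lambda^{p-1}} .
$$

**Theorem 3.2 (Gaussian error quantiles).** *Let Assumptions 2.1 and 2.2 hold. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, under (3.1), with probability at least $1-\delta$,*
$$
\|\widehat x_N-x^\star\|\le(1+\varepsilon)\frac{r_{V_m}(\delta)}{\sqrt N}+C\lambda\frac{\ell_0}{N}+\frac{C}{\lambda^{p-1}} .
$$

These terms have the form of the variance, bounded-increment, and bias terms for a clipped average [1, Section 2.2]. The correction $\delta^{-1/p}N^{-(1-1/p)}$ of the plain average is absent, although the trajectory is unchanged. The initial distance enters only through its logarithm.

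**Remark 3.3 (storage).** Both theorems remain valid if the quantiles are computed from $n\ge C_\varepsilon\eta N$ iterates, whose indices are drawn uniformly and independently before the run. The justification follows the proof of Theorem 3.1.

### 3.1 The endpoint $p=2$

With only a variance bound, the median still has logarithmic confidence dependence if the stepsize is tuned to $\delta$. Assumption 2.2 is not needed, and the constants are dimension-free.

**Proposition 3.4.** *Suppose $\mathbb E_{k-1}\zeta_k=0$ and $\mathbb E_{k-1}\|\zeta_k\|^2\le\sigma_2^2$. For $m=1$ and $\eta\le1/L$,*
$$
\mathbb P\Bigl(\|\widehat x_N-x^\star\|^2>\frac{42\,\eta\sigma_2^2}{\mu}\Bigr)\le\Bigl(1+\frac{\mu R_0^2}{12\eta\sigma_2^2}\Bigr)e^{-\mu\eta N/16}.
$$
*In particular, let $\ell=\log\bigl((e+N\mu^2R_0^2/\sigma_2^2)/\delta\bigr)$ and suppose $\eta=16\ell/(\mu N)\le1/L$. Then $\|\widehat x_N-x^\star\|\le26(\sigma_2/\mu)\sqrt{\ell/N}$ with probability at least $1-\delta$.*

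## 4 Asymptotics and Efficiency

In this section Assumptions 2.1 and 2.2 hold, and $R_0$ is fixed. One stepsize $\eta=\eta_N$ is used throughout the run of length $N$.

**Theorem 4.1 (limit law).** *If $N\eta^{p-1}\to0$ and $\eta N/\log^2N\to\infty$, then*
$$
\sqrt N(\widehat x_N-x^\star)\Longrightarrow\mathcal N(0,V_m).
$$

The choice $\eta=N^{-1}\log^3N$ meets these conditions for every $p>2$.

**Proposition 4.2 (the cost of the median).**

1. *$\mathbb EB(Y)=H^{-1}$, and $V_m\succeq V^\star$.*
2. *If $d=1$, then $V_1=\bigl(\frac\pi2\log2\bigr)V^\star$.*
3. *If $H\Sigma=\Sigma H$, then $(V_1)_{ii}\le\bigl(\frac\pi2\log2\bigr)V^\star_{ii}$ for every $i$.*
4. *For all $d$, $H$, and $\Sigma$, $\operatorname{tr}V_1\le\frac{2+\pi}{4}\operatorname{tr}V^\star$.*
5. *$V_m\to V^\star$ as $m\to\infty$.*

**Corollary 4.3 (efficient quantiles without clipping).** *Let $\eta=aN^{-\gamma}$, where $a>0$ and $1/(p-1)<\gamma<1$. For every $\varepsilon>0$ there are $m$, $N_0$, and $c'>0$ such that*
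$$
\mathbb P\Bigl(\|\widehat x_N-x^\star\|>(1+\varepsilon)\frac{r_{V^\star}(\delta)}{\sqrt N}\Bigr)\le\delta
$$
*for all $N\ge N_0$ and all $\delta\in[\exp(-c'N^{1-\gamma}),\,1/2]$.*

For a quadratic with known Hessian and additive $\mathcal N(0,\Sigma)$ noise, $r_{V^\star}(\delta)/\sqrt N$ is the exact error quantile of the maximum likelihood estimator. One unclipped run therefore matches this Gaussian benchmark, up to $1+\varepsilon$, with only $p>2$ moments.

## 5 When Can the Median Replace Clipping?

The identification $\lambda=\eta^{-1/2}$ predicts two limitations. Large steps should produce a clipping bias, and the guarantee should end when $\log(1/\delta)$ reaches order $N/\lambda^2$. Both occur.

**Proposition 5.1 (sharpness).** *Let $d=m=1$, $F(x)=x^2/2$, and $x_1=0$. For every $q\in(2,3]$ there is a centered law with finite moments of every order below $q$, and of every order if $q=3$, such that i.i.d. noise with this law has the following properties. The constants depend only on $q$.*

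1. *If $\eta\to0$ and $N\eta^{q-1}\to\infty$, then $\mathbb P(\widehat x_N\le-c\lambda^{-(q-1)})\to1$.*
2. *If $q<3$, $\eta\le c$, and $\eta N\ge\log(1/\eta)$, then $\mathbb P(\widehat x_N\ge1)\ge e^{-C\eta N}$.*

Suppose $\eta=N^{-\gamma}$ with $0<\gamma<1/(p-1)$. Choose $q\in(p,3)$ with $\gamma(q-1)<1$. The noise has a finite $p$-th moment, yet $\sqrt N\,\widehat x_N\to-\infty$ in probability. The case $q=3$ shows that $\gamma<1/2$ can fail even when all moments are finite. We make no claim at the boundary exponent.

## 6 Conclusion

One unclipped SGD trajectory is enough to obtain the statistical benefit of noise-centered clipping. Its quantiles have the bias and confidence range of clipping at $\eta^{-1/2}$, and their average can be made arbitrarily close to efficient. The additional cost is storing order $\eta N$ iterates. The variance comparisons are dimension-free, but the remainder constants and the range (3.1) depend on the problem. Making that dependence explicit, and treating decreasing stepsizes, remain open.

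## Guide to the Appendices

| Appendix | Contents |
|---|---|
| A | A smooth majorant of the indicator and an approximate Poisson equation. |
| B | Exponential bounds for the time spent in a half-space. |
| C | Proofs of the finite-sample guarantees. |
| D | The limit law and covariance comparisons. |
| E | Lower constructions. |

In Appendices A, B, C.1, and C.2, $\eta$ is sufficiently small, and
$$
\alpha=p-2\in(0,1),\qquad \beta_\eta=\eta^{\alpha/2},\qquad M=\eta^{-(1-\alpha)/10}.
$$
These choices give $M^2\le\lambda$, $\sqrt\eta M^4\le\beta_\eta$, and $\sqrt\eta M^2\log(1/\eta)\le C\beta_\eta$.

## A Smoothing Tools

### A.1 A majorant that absorbs the Lindeberg error

Fix $\tau>0$ and let $Z\sim\mathcal N(0,1)$. For $r\in\mathbb R$ and $t\ge\tau$, put $\varrho=(r^2+2t)^{1/2}$ and
$$
W(r,t)=2\,\mathbb E|r+\sqrt tZ|^{-\alpha}-\varrho^{-\alpha},\qquad
\Psi(r,t)=\Phi(r/\sqrt t)+\tau^{\alpha/2}W(r,t).
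$$

**Lemma A.1.** *The following hold, with $C$ depending only on $p$.*

1. *$\Psi(r,\tau)\ge\mathbf 1\{r\ge0\}$.*
2. *For $i+2j\le4$, $|\partial_r^i\partial_t^jW|\le C\varrho^{-\alpha-i-2j}$ and $|\partial_r^i\partial_t^j\Psi|\le C\varrho^{-i-2j}$.*
3. *For every $\kappa>0$ there is $c(p,\kappa)\in(0,1]$ such that, if $\mathbb EX=0$, $\mathbb E|X|^p\le\kappa a^p$, and $0<a^2\le c(p,\kappa)\tau$, then*
$$
\mathbb E\Psi(r+X,t)\le\Psi(r,t+a^2)+C\,|\mathbb EX^2-a^2|/t .
$$

*Proof.* Jensen's inequality gives $\mathbb E|r+\sqrt tZ|^{-\alpha}\ge(r^2+t)^{-\alpha/2}$, so $W\ge\varrho^{-\alpha}>0$. For $z=r/\sqrt\tau\ge0$,
$$
1-\Phi(z)\le\tfrac12e^{-z^2/2}\le(z^2+2)^{-1/2}\le(z^2+2)^{-\alpha/2}\le\tau^{\alpha/2}W(r,\tau).
$$
This proves part 1.

Write $|x|^{-\alpha}$ as an integrable function of compact support plus a smooth function whose $i$-th derivative is $O((1+|x|)^{-\alpha-i})$. Convolving each part with $\varphi$ shows that the $i$-th derivative of $z\mapsto\mathbb E|z+Z|^{-\alpha}$ is $O((1+|z|)^{-\alpha-i})$. Scaling gives the bounds on spatial derivatives. Both $\mathbb E|r+\sqrt tZ|^{-\alpha}$ and $\Phi(r/\sqrt t)$ solve the heat equation, which gives their time derivatives. The term $\varrho^{-\alpha}$ is differentiated directly. Since $\tau^{\alpha/2}\varrho^{-\alpha}\le1$, part 2 follows.

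For part 3, only $\varrho^{-\alpha}$ contributes to the heat operator:
$$
(\partial_t-\tfrac12\partial_r^2)\Psi=\tau^{\alpha/2}\Bigl(\frac\alpha2\varrho^{-p}+\frac{\alpha p}{2}r^2\varrho^{-p-2}\Bigr)\ge\frac\alpha2\tau^{\alpha/2}\varrho^{-p}.
$$
We claim that, for every $h$,
$$
\bigl|\Psi(r+h,t)-\Psi-h\,\partial_r\Psi-\tfrac12h^2\partial_r^2\Psi\bigr|\le C|h|^p\varrho^{-p}.
$$
If $|h|\le\varrho/2$, Taylor's theorem bounds the left side by $C|h|^3\varrho^{-3}$, because $\varrho$ is $1$-Lipschitz in $r$. Otherwise each term is at most $Ch^2\varrho^{-2}$. This proves the claim.

Also $\Psi(r,t+a^2)\ge\Psi+a^2\partial_t\Psi-Ca^4\varrho^{-4}$, and $a\le\varrho$. Therefore
$$
\mathbb E\Psi(r+X,t)-\Psi(r,t+a^2)\le\frac{a^2}{\varrho^{p}}\Bigl(C(\kappa+1)a^\alpha-\frac\alpha2\tau^{\alpha/2}\Bigr)+C\frac{|\mathbb EX^2-a^2|}{t}.
$$
The bracket is nonpositive when $a^2/\tau$ is small enough. ∎

### A.2 An approximate Poisson equation

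Fix a unit vector $v$ and $\theta\in\mathbb R$, and let
$$
f(y)=\mathbf 1\{v^\top y\ge\theta\}-\Phi(-\theta/s_v).
$$

**Lemma A.2.** *There is a $C^1$ function $u$, depending on $\eta,v,\theta$, with $u(0)=0$ and the following properties.*

1. *$|u(y+h)-u(y)|\le C\log(1+\|h\|)$ for all $y,h$.*
2. *If $\|y_k\|\le M^2$, then $\mathbb E_{k-1}u(y_{k+1})-u(y_k)\le-\eta f(y_k)+C\eta\beta_\eta$.*
3. *As $\eta\to0$, $\nabla u(y)-b_{v,\theta}(y)\to0$ uniformly in $v$, $\theta$, and $\|y\|\le M^2+1$.*

*Proof.* Put $A=I-\eta H$, $v_j=A^jv$, and $a_j^2=\eta\,v_j^\top\Sigma v_j$. Let $\kappa=((\sigma_p^2+K_0^2)\|\Sigma^{-1}\|)^{p/2}$ and $\tau=\eta\|\Sigma\|/c(p,\kappa)$. With $\tau_j=\tau+\sum_{i<j}a_i^2$, define
$$
u(y)=\eta\sum_{j\ge0}\bigl[\Psi(v_j^\top y-\theta,\tau_j)-\Psi(-\theta,\tau_j)\bigr].
$$
The spectrum of $H$ lies in $[\mu,L]$, so $e^{-2L\eta j}\le\|v_j\|\le e^{-\mu\eta j}$. Hence $\tau_j\ge c\min\{1,\eta(j+1)\}$, and
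$$
\omega_j:=\frac{\|v_j\|}{\sqrt{\tau_j}}\le Ce^{-\mu\eta j}\bigl(1+(\eta(j+1))^{-1/2}\bigr). \tag{A.1}
$$
In particular, $\eta\sum_j\omega_j\le C$ and $\sum_ja_j^2/\tau_j\le C\log(1/\eta)$.

For $t\in[\eta j,\eta(j+1)]$, comparison of eigenvalues gives $\|A^j-e^{-tH}\|\le C\eta(1+t)e^{-\mu t}$. Thus
$$
v_j=e^{-tH}v+O(\eta),\qquad \tau_j=s_v(t)^2+O(\eta),\qquad \tau_\infty=s_v^2+O(\eta). \tag{A.2}
$$

*Part 1.* By Lemma A.1(2), the series for $u$ and $\nabla u$ converge locally uniformly, and
$$
|u(y+h)-u(y)|\le C\eta\sum_j\min\{1,\omega_j\|h\|\}.
$$
This is at most $C\|h\|$. For $\|h\|\ge1$, split the sum at $\eta j=1+\mu^{-1}\log\|h\|$. By (A.1), it is at most $C(1+\log\|h\|)$.

*Part 2.* Assumption 2.2 gives $y_{k+1}=Ay_k-\sqrt\eta\,\zeta_k+O(\eta^{3/2}M^4)$. By part 1, dropping the last term changes $u(y_{k+1})$ by at most $C\eta\beta_\eta$.

The variable $X_j=-\sqrt\eta\,v_j^\top\zeta_k$ is conditionally centered, and
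$$
\mathbb E_{k-1}|X_j|^p\le\kappa a_j^p,\qquad |\mathbb E_{k-1}X_j^2-a_j^2|\le C\sqrt\eta M^2a_j^2.
$$
Apply Lemma A.1(3) to each summand. The variance errors total at most $C\eta^{3/2}M^2\log(1/\eta)\le C\eta\beta_\eta$. Hence
$$
\begin{aligned}
\mathbb E_{k-1}u(y_{k+1})&\le\eta\sum_{j\ge0}\bigl[\Psi(v_{j+1}^\top y_k-\theta,\tau_{j+1})-\Psi(-\theta,\tau_j)\bigr]+C\eta\beta_\eta\\
&=u(y_k)-\eta\Psi(v^\top y_k-\theta,\tau)+\eta\Psi(-\theta,\tau_\infty)+C\eta\beta_\eta .
\end{aligned}
$$
Lemma A.1(1) bounds the first $\Psi$ term below by the indicator. Lemma A.1(2) and (A.2) give $\Psi(-\theta,\tau_\infty)\le\Phi(-\theta/s_v)+C\beta_\eta$.

*Part 3.* We have $\nabla u(y)=\eta\sum_jv_j\,\partial_r\Psi(v_j^\top y-\theta,\tau_j)$. Fix $\iota\in(0,1)$. Times $\eta j$ outside $[\iota,1/\iota]$ contribute at most $C(\sqrt{\iota+\eta}+e^{-\mu/\iota})$, and the same holds for the integral (2.1).

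On $[\iota,1/\iota]$, the variances are bounded below. There (A.2) and Lemma A.1(2) show that the sum and the integral differ by $O_\iota(\eta M^2+\beta_\eta)$. Let $\eta\to0$ and then $\iota\to0$. ∎

## B Time Spent in a Half-Space

Keep $v,\theta,f,u$ as above. For a reference level $\theta_0$, put
$$
U_k=-\sqrt\eta\,\langle b_{v,\theta_0}(y_k),\bar\zeta_k\rangle,\qquad S=\frac1T\sum_{k=1}^NU_k.
$$
Since $\|\bar\zeta_k\|\le2\lambda$, we have $|U_k|\le C$. Also $\mathbb E_{k-1}U_k=0$ and $\mathbb E_{k-1}U_k^2\le C\eta$. Consequently,
$$
\mathbb E_{k-1}e^{tU_k}\le e^{C\eta t^2}\qquad(|t|\le2). \tag{B.1}
$$
Chernoff's bound gives a constant $C_1$ such that
$$
\mathbb P\bigl(|S|>C_1\sqrt{\ell/T}\bigr)\le2e^{-\ell}\qquad(0<\ell\le T). \tag{B.2}
$$

Lemma A.2(2) is local. To cover arbitrarily large excursions, we join $u$ to a logarithmic Lyapunov function.

**Lemma B.1 (one-step exponential inequality).** *There is a constant $t_*>0$ with the following property. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, if $\eta\le c_\varepsilon$ and $|\theta-\theta_0|\le c_\varepsilon$, then some function $w$ satisfies*
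$$
-C\log(1/\eta)\le w(y)\le C+C\log(1+\|y\|^2)
$$
*and, for all $k$ and $0\le t\le t_*$,*
$$
\mathbb E_{k-1}\exp\Bigl(t\bigl[w(y_{k+1})-w(y_k)+\eta f(y_k)-U_k\bigr]\Bigr)\le\exp\bigl(\eta(C\beta_\eta t+\varepsilon t^2)\bigr). \tag{B.3}
$$

*Proof.* Choose an integer $n\ge2$, depending only on $p$, with $M^{-2n}\le\beta_\eta$. Let
$$
G(y)=\log(1+\|y\|^2),\qquad \Gamma(y)=\log(1+\|y/M\|^{2n}).
$$
By Lemma A.2(1), there is a constant $K\ge4/\mu$ with $|u|\le K(1+G)$. Define
$$
w_1=u+3K\Gamma,\qquad w_2=K(G+4),\qquad w=\min\{w_1,w_2\}.
$$
If $\|y\|\le M$, then $\Gamma\le\log2$, so $w_1<w_2$. If $\|y\|\ge M^2$, then $\Gamma\ge n\log\|y\|\ge G-1$, so $w_1\ge2KG-4K>w_2$ for small $\eta$. Thus $w=w_1$ implies $\|y\|\le M^2$, and $w=w_2$ implies $\|y\|\ge M$. The stated bounds on $w$ follow.

Since $w\le w_i$ everywhere, it suffices to prove (B.3) for the branch $w_i$ that attains the minimum at $y_k$.

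*Case 1: $w(y_k)=w_2(y_k)$.* The gradient step contracts the distance to $x^\star$ by the factor $1-\mu\eta$. Therefore
$$
\mathbb E_{k-1}\|y_{k+1}\|^2\le\bigl((1-\mu\eta)^2+K_0^2\eta^2\bigr)\|y_k\|^2+\eta\sigma_p^2 .
$$
As $\|y_k\|\ge M$, this gives $\mathbb E_{k-1}e^{G(y_{k+1})-G(y_k)}\le1-\mu\eta/2$ for small $\eta$. Let $t\le\min\{1,1/(2K)\}$. Cauchy–Schwarz, Jensen's inequality, and (B.1) yield
$$
\mathbb E_{k-1}e^{t[w_2(y_{k+1})-w_2(y_k)-U_k]}\le\exp\bigl(-tK\mu\eta/2+C\eta t^2\bigr).
$$
For $t_*$ small, the right side is at most $e^{-t\eta}$. Since $f\le1$, (B.3) follows.

*Case 2: $w(y_k)=w_1(y_k)$.* Now $\|y_k\|\le M^2$. Write
$$
h=y_{k+1}-y_k=h_0-\sqrt\eta\,\zeta_k,\qquad h_0=-\sqrt\eta\,\nabla F(x_k).
$$
Then $\|h_0\|\le L\eta M^2=o(\sqrt\eta)$, $\langle y_k,h_0\rangle\le-\mu\eta\|y_k\|^2$, and $\mathbb E_{k-1}\|h\|^p\le C\eta^{p/2}$.

We first bound the drift of $\Gamma$. Put $z=y_k/M$ and $\vartheta=\|z\|^{2n-2}/(1+\|z\|^{2n})$. Then $\nabla\Gamma(y_k)=2n\vartheta M^{-2}y_k$ and $\|\nabla^2\Gamma(y_k)\|\le C\vartheta M^{-2}$. The second and third derivatives of $\Gamma$ are bounded, so its second-order Taylor remainder is at most $C\|h\|^p$. Hence
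$$
\mathbb E_{k-1}\Gamma(y_{k+1})-\Gamma(y_k)\le\eta\vartheta\bigl(CM^{-2}-2n\mu\|z\|^2\bigr)+C\eta^{p/2}.
$$
The first term is positive only when $\|z\|\le C/M$, and it is then at most $C\eta M^{-2n}$. The whole drift is therefore at most $C\eta\beta_\eta$.

Set $D=w_1(y_{k+1})-w_1(y_k)-U_k$. With Lemma A.2(2), we obtain
$$
\mathbb E_{k-1}D\le-\eta f(y_k)+C\eta\beta_\eta. \tag{B.4}
$$
We next show that, for $t_*$ small,
$$
\mathbb E_{k-1}\bigl[D^2e^{t_*|D|}\bigr]=o(1)\,\eta. \tag{B.5}
$$
Here $o(1)$ denotes a deterministic bound tending to zero with $\eta+|\theta-\theta_0|$.

Suppose $\|\zeta_k\|\le\eta^{-1/4}$. Then $\|h\|\le2\eta^{1/4}$ and clipping is inactive. Moreover,
$$
\|\mathbb E_{k-1}\operatorname{clip}_\lambda(\zeta_k)\|\le\mathbb E_{k-1}(\|\zeta_k\|-\lambda)_+\le C\lambda^{1-p},
$$
so $\bar\zeta_k=\zeta_k+o(1)$. Lemma A.2(3), uniform continuity of $b$, and $\|\nabla\Gamma\|\le2n/M$ give $\nabla w_1=b_{v,\theta_0}(y_k)+o(1)$ on the segment from $y_k$ to $y_{k+1}$. The leading part of the increment of $w_1$ thus cancels $U_k$, and
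$$
|D|\le o(1)\sqrt\eta\,(1+\|\zeta_k\|).
$$
Since $|D|\le1$ on this event, it contributes $o(1)\eta$ to (B.5).

Suppose instead that $\|\zeta_k\|>\eta^{-1/4}$, and put $x=\sqrt\eta\|\zeta_k\|$. Then $\|h\|\le2x$ and $|U_k|\le C\min\{1,x\}$. The function $e^{\Gamma/(2n)}$ is $1$-Lipschitz and at least one, so $|\Gamma(y+h)-\Gamma(y)|\le2n\log(1+\|h\|)$. With Lemma A.2(1), this gives $|D|\le C\log(1+x)$. Choose $t_*$ with $Ct_*\le1$. Then
$$
D^2e^{t_*|D|}\le C(1+x)\log^2(1+x)\le Cx^2.
$$
This event contributes at most
$$
C\eta\,\mathbb E_{k-1}\bigl[\|\zeta_k\|^2\mathbf 1\{\|\zeta_k\|>\eta^{-1/4}\}\bigr]\le C\eta^{1+\alpha/4},
$$
which proves (B.5).

Finally, $e^{tD}\le1+tD+\frac12t^2D^2e^{t|D|}$. Together with (B.4) and (B.5), this gives (B.3). ∎

Let $P_N$ be the empirical distribution of $y_1,\dots,y_N$.

**Proposition B.2 (occupation bound).** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, if $\eta\le c_\varepsilon$, $|\theta-\theta_0|\le c_\varepsilon$, and $0<\ell\le c_\varepsilon T$, then with probability at least $1-e^{-\ell}$,*
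$$
P_N\{v^\top y\ge\theta\}\le\Phi(-\theta/s_v)+S+\Delta,\qquad \Delta:=\varepsilon\sqrt{\frac\ell T}+C\Bigl(\beta_\eta+\frac{\ell_0}T\Bigr).
$$

*Proof.* Apply Lemma B.1 with $\varepsilon^2/4$ and iterate (B.3). The increments of $w$ telescope, and $w(y_1)-w(y_{N+1})\le C\ell_0$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$
\frac1N\sum_{k=1}^Nf(y_k)-S\le C\beta_\eta+\frac{C\ell_0}{T}+\frac{\varepsilon^2t}{4}+\frac{\ell}{tT}.
$$
Take $t=2\varepsilon^{-1}\sqrt{\ell/T}$, which is at most $t_*$ when $c_\varepsilon$ is small. ∎

## C Proofs of the Finite-Sample Guarantees

### C.1 Proof of Theorem 3.1

Fix a coordinate $i$ and a level $\nu\in\{\nu_1,\dots,\nu_m\}$. Put
$$
v=\mathbf e_i,\quad z=\Phi^{-1}(\nu),\quad \theta_0=s_iz,\quad g=s_i/\varphi(z),\quad \widehat\theta=\lambda\bigl(q_i(\nu)-x_i^\star\bigr).
$$
By the definition of the empirical quantile,
$$
P_N\{v^\top y\ge\widehat\theta\}\ge1-\nu,\qquad P_N\{v^\top y\le\widehat\theta\}\ge\nu. \tag{C.1}
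$$

Let $\ell=\ell_\delta+\log(C_2/\varepsilon)$, with $C_2$ chosen below, and let $\Delta$ be as in Proposition B.2. Consider the deterministic levels $\theta_j=\theta_0+gj\Delta$ for integers $|j|\le J:=C_1/\varepsilon+4$.

By reducing the constant in (3.1), we can make $\eta$, $\ell/T$, and $\Delta$ arbitrarily small while $\varepsilon$ and $J$ stay fixed. Proposition B.2 then applies at every $\theta_j$. Taylor's theorem also gives
$$
\Phi(-\theta_j/s_i)\le1-\nu-j\Delta+CJ^2\Delta^2\le1-\nu-(j-1)\Delta .
$$
Outside an event of probability at most $(2J+3)e^{-\ell}$, we therefore have both $|S|\le C_1\sqrt{\ell/T}\le C_1\Delta/\varepsilon$ and
$$
P_N\{v^\top y\ge\theta_j\}\le1-\nu+S-(j-2)\Delta\qquad\text{for all }|j|\le J.
$$
Take $j=\lfloor S/\Delta\rfloor+3$. The right side is less than $1-\nu$, so (C.1) gives
$$
\widehat\theta<\theta_j\le\theta_0+gS+3g\Delta.
$$

Now repeat the argument with $(-v,-\theta_0,1-\nu)$. Since $b_{-v,-\theta_0}=-b_{v,\theta_0}$, the variable $S$ changes sign. Thus
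$$
|\widehat\theta-\theta_0-gS|\le3g\Delta. \tag{C.2}
$$
For $C_2$ large enough, (C.2) holds for all $dm$ quantiles with probability at least $1-\delta$.

Multiply (C.2) by $\sqrt\eta$ and average over the levels. The terms $\theta_0$ cancel, because $\sum_jz_j=0$. Moreover,
$$
\sqrt\eta\,S=-\frac1N\sum_{k=1}^N\langle b_{v,\theta_0}(y_k),\bar\zeta_k\rangle,\qquad
\sqrt\eta\,\Delta=\varepsilon\sqrt{\frac\ell N}+C\Bigl(\lambda^{1-p}+\lambda\frac{\ell_0}N\Bigr).
$$
This proves the theorem with $C\varepsilon\sqrt{1+\log(C_2/\varepsilon)}$ in place of $\varepsilon$. That quantity tends to zero with $\varepsilon$, which completes the proof. ∎

For Remark 3.3, condition on the trajectory and apply Hoeffding's inequality to the sampled indices. Subsampling adds at most $\sqrt{\ell/(2n)}$ to each occupation bound above, outside a further event of probability $e^{-\ell}$. For $n\ge T/\varepsilon^2$, this at most doubles the first term of $\Delta$. The rest of the argument is unchanged.

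### C.2 Proof of Theorem 3.2

Define
$$
Z_N=\frac1{\sqrt N}\sum_{k=1}^NB(y_k)\bar\zeta_k,\qquad
Q_N=\frac1N\sum_{k=1}^NB(y_k)\,\mathbb E_{k-1}[\bar\zeta_k\bar\zeta_k^\top]\,B(y_k)^\top .
$$
The martingale sum $Z_N$ has increments of norm at most $C/\sqrt T$ and predictable covariance $Q_N$.

**Lemma C.1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\eta\le c_\varepsilon$ and $\ell_0\le c_\varepsilon T$ imply $\mathbb P(\|Q_N-V_m\|>\varepsilon)\le e^{-c_\varepsilon T}$.*

*Proof.* Let $P=\mathcal N(0,\Lambda)$, let $g$ be bounded and continuous, and let $\iota>0$. We claim that there are finitely many closed half-spaces $\mathcal H$ and a number $\iota'>0$ such that, for every probability measure $P'$,
$$
P'(\mathcal H)\le P(\mathcal H)+\iota'\ \text{ for all these }\mathcal H\quad\Longrightarrow\quad\Bigl|\int g\,dP'-\int g\,dP\Bigr|\le\iota .
$$
Otherwise, enumerating the half-spaces with rational coefficients gives measures $P^{(n)}$ that violate the conclusion and satisfy $\limsup_nP^{(n)}(\mathcal H)\le P(\mathcal H)$ for every such $\mathcal H$. Applying this to opposite half-spaces shows that every projection in a rational direction converges weakly to that of $P$. The sequence is tight, and each limit point has the characteristic function of $P$ on $\mathbb Q^d$. Hence $P^{(n)}\Rightarrow P$, a contradiction.

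Apply Proposition B.2 with $\theta=\theta_0$, together with (B.2), to these half-spaces. Take $\ell=c'T$ with $c'$ small. When $\eta$ and $\ell_0/T$ are small, we obtain
$$
\mathbb P\Bigl(\Bigl|\int g\,dP_N-\int g\,dP\Bigr|>\iota\Bigr)\le C'e^{-c'T}, \tag{C.3}
$$
where $c',C'$ may depend on $g$ and $\iota$.

Fix $R>0$. If $\|y_k\|\le R\le\lambda$, Assumptions 2.1 and 2.2 give
$$
\|\mathbb E_{k-1}\bar\zeta_k\bar\zeta_k^\top-\Sigma\|\le C(\sqrt\eta R+\lambda^{2-p}).
$$
For every $y_k$, the left side is at most $C$. Therefore
$$
\Bigl\|Q_N-\int B\Sigma B^\top dP_N\Bigr\|\le C(\sqrt\eta R+\lambda^{2-p})+C\int\min\{1,\|y\|/R\}\,dP_N .
$$
Choose $R$ so that $\min\{1,\|y\|/R\}$ has small $P$-mean. Apply (C.3) to this function and to the entries of $B\Sigma B^\top$. Since $T\ge1/c_\varepsilon$, the prefactor is absorbed by reducing $c_\varepsilon$. ∎

We use two standard martingale results. Freedman's inequality [16] states that a scalar martingale sum $X$ with increments at most $b$ and predictable variance $Q$ satisfies
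$$
\mathbb P(X\ge r,\ Q\le\varsigma^2)\le\exp\bigl(-r^2/(2\varsigma^2+2br/3)\bigr).
$$
The martingale central limit theorem [17, Chapter 3] gives a Gaussian limit for an array whose increments tend uniformly to zero and whose predictable covariance converges in probability to a constant. By Lemma C.1,
$$
Z_N\Longrightarrow\mathcal N(0,V_m) \tag{C.4}
$$
along every sequence of instances with the same problem constants, $\eta\to0$, and $\ell_0/T\to0$. Here $V_m\succ0$ by Proposition 4.2(1), which is proved independently below.

*Small $\delta$.* Choose a finite set $\mathcal V$ of unit vectors with $\|z\|\le(1+\varepsilon)\max_{v\in\mathcal V}v^\top z$ for all $z$. Put $r=(1+2\varepsilon)\sqrt{2\|V_m\|\ell_\delta}$.

Under (3.1), the product of $r$ and the increment bound $C/\sqrt T$ is at most $3\varepsilon\|V_m\|$. Freedman's inequality with $\varsigma^2=(1+\varepsilon)\|V_m\|$, together with Lemma C.1, gives
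$$
\mathbb P\bigl(\|Z_N\|>(1+\varepsilon)r\bigr)\le|\mathcal V|\,e^{-(1+2\varepsilon)\ell_\delta}+\delta/4 .
$$
There is $\delta_0=\delta_0(\varepsilon)>0$ such that, for $\delta\le\delta_0$, the right side is at most $\delta/2$ and
$$
r_{V_m}(\delta)\ge\|V_m\|^{1/2}\Phi^{-1}(1-\delta)\ge(1+\varepsilon)^{-1}\sqrt{2\|V_m\|\ell_\delta}.
$$
Theorem 3.1, at failure probability $\delta/2$, now gives the claim with $1+C\varepsilon$ in place of $1+\varepsilon$.

*The range $\delta\in[\delta_0,1/2]$.* By compactness, there is $\delta_1>0$ such that throughout this range
$$
\mathbb P\bigl(\|\mathcal N(0,V_m)\|>(1+\varepsilon)r_{V_m}(\delta)\bigr)\le\delta-2\delta_1.
$$
The Gaussian norm has a continuous distribution function. By (C.4), for $c_\varepsilon$ small, the distribution function of $\|Z_N\|$ is uniformly within $\delta_1$ of it. Hence
$$
\mathbb P\bigl(\|Z_N\|>(1+\varepsilon)r_{V_m}(\delta)\bigr)\le\delta-\delta_1.
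$$
Apply Theorem 3.1 at failure probability $\delta_1$, with an accuracy $\varepsilon'$ satisfying $\varepsilon'\sqrt{\ell_{\delta_1}}\le\varepsilon\,r_{V_m}(1/2)$. This is allowed after reducing $c_\varepsilon$, and it gives the claim with factor $1+2\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### C.3 Proof of Proposition 3.4

Put $a_k=\mu\|x_k-x^\star\|^2/(\eta\sigma_2^2)$. Contraction of the gradient step gives $\mathbb E_{k-1}a_{k+1}\le(1-\mu\eta)a_k+\mu\eta$. With $g(a)=(1-a)/(12+a)$, this implies
$$
\mathbb E_{k-1}(12+a_{k+1})\le(12+a_k)\,e^{\mu\eta g(a_k)}.
$$
Iterating and using $a_{N+1}\ge0$, we get
$$
\mathbb E\exp\Bigl(-\mu\eta\sum_{k=1}^Ng(a_k)\Bigr)\le1+a_1/12.
$$
Let $n$ be the number of indices $k\le N$ with $a_k>14$. We have $g\le1/12$ everywhere and $g(a)\le-1/2$ for $a\ge14$. Thus $n\ge N/4$ forces $\sum_kg(a_k)\le-N/16$. By Markov's inequality, this event has at most the stated probability.

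Suppose $n<N/4$. In each coordinate, at least $N/2$ iterates are at least as far from $x^\star$ as the median is. Discard the $n$ exceptional iterates and sum over coordinates:
$$
(N/2-n)\,\|\widehat x_N-x^\star\|^2\le14(N-n)\,\eta\sigma_2^2/\mu.
$$
Since $N-n\le3(N/2-n)$, the first claim follows. The second follows by substitution, using $42\cdot16<26^2$. ∎

## D The Limit Law and Covariance Comparisons

### D.1 Proof of Theorem 4.1

The hypotheses give $\eta\to0$, $\ell_0=O(\log N)$, and
$$
\sqrt N\bigl(\lambda\ell_0/N+\lambda^{1-p}\bigr)=\ell_0/\sqrt T+\sqrt{N\eta^{p-1}}\to0.
$$
Since $\varepsilon$ and $\delta$ are arbitrary in Theorem 3.1, $\sqrt N(\widehat x_N-x^\star)+Z_N\to0$ in probability. Apply (C.4). ∎

### D.2 Proof of Proposition 4.2

*Part 1.* The variance of $v^\top e^{-tH}Y$ is $s_v^2-s_v(t)^2$. Convolving Gaussian densities in (2.1) gives
$$
\mathbb Eb_{v,\theta}(Y)=s_v^{-1}\varphi(\theta/s_v)H^{-1}v.
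$$
Hence $\mathbb EB(Y)=H^{-1}$, and
$$
V_m=V^\star+\mathbb E\bigl[(B(Y)-H^{-1})\Sigma(B(Y)-H^{-1})^\top\bigr]\succeq V^\star .
$$

*A formula for $V_m$.* Let $(Y_t)_{t\in\mathbb R}$ be the stationary solution of $dY_t=-HY_t\,dt+\Sigma^{1/2}d\mathsf W_t$, where $\mathsf W$ is Brownian motion. Define
$$
\psi_m(z)=\frac1m\sum_{j=1}^m\frac{\operatorname{sign}(z-z_j)}{2\varphi(z_j)},\qquad \mathbf f(y)_i=s_i\,\psi_m(\mathbf e_i^\top y/s_i).
$$
The function $\psi_m$ is odd, so $\mathbb E\mathbf f(Y_0)=0$. Let $B_t(y)$ be the Jacobian of $y\mapsto\mathbb E[\mathbf f(Y_t)\mid Y_0=y]$. By (2.1), $B=\int_0^\infty B_t\,dt$.

Itô's formula for the bounded martingale $r\mapsto\mathbb E[\mathbf f(Y_t)\mid Y_r]$, $r<t$, gives
$$
\mathbf f(Y_t)=\int_{-\infty}^tB_{t-r}(Y_r)\Sigma^{1/2}d\mathsf W_r .
$$
By Itô's isometry and stationarity, for $t>0$,
$$
\mathcal C(t):=\mathbb E\,\mathbf f(Y_t)\mathbf f(Y_0)^\top=\int_0^\infty\mathbb E\bigl[B_{t+r}(Y)\Sigma B_r(Y)^\top\bigr]dr.
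$$
The bound following (2.1) justifies Fubini's theorem, which yields
$$
V_m=\int_0^\infty\bigl(\mathcal C(t)+\mathcal C(t)^\top\bigr)dt. \tag{D.1}
$$
If $\psi_m$ is replaced by the identity, $\mathcal C(t)$ becomes $e^{-tH}\Lambda$. The right side of (D.1) is then $H^{-1}\Lambda+\Lambda H^{-1}=V^\star$, since $H\Lambda+\Lambda H=\Sigma$.

*Parts 2 and 3.* We have $\psi_1=\sqrt{\pi/2}\,\operatorname{sign}$. For standard jointly normal variables with correlation $\rho$, the product of their signs has mean $\frac2\pi\arcsin\rho$. With $\rho_i(t)=(e^{-tH}\Lambda)_{ii}/s_i^2$, it follows that
$$
(V_1)_{ii}=2s_i^2\int_0^\infty\arcsin\rho_i(t)\,dt,\qquad V^\star_{ii}=2s_i^2\int_0^\infty\rho_i(t)\,dt .
$$
For $h>0$,
$$
\int_0^\infty\arcsin(e^{-ht})\,dt=\frac1h\int_0^1\frac{\arcsin r}{r}\,dr=\frac{\pi\log2}{2h}.
$$
This proves part 2. If $H$ and $\Sigma$ commute, then $\rho_i$ is a convex combination of functions $e^{-ht}$. Convexity of $\arcsin$ on $[0,1]$ proves part 3.

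*Part 4.* The power series of $\arcsin$ gives $\arcsin r\le r+(\frac\pi2-1)r^2$ on $[-1,1]$. Cauchy–Schwarz in the inner product defined by $\Lambda$ gives $s_i^2\rho_i(t)^2\le(e^{-tH}\Lambda e^{-tH})_{ii}$. Therefore
$$
\operatorname{tr}V_1-\operatorname{tr}V^\star\le(\pi-2)\int_0^\infty\operatorname{tr}(e^{-2tH}\Lambda)\,dt=\frac{\pi-2}{2}\operatorname{tr}(H^{-1}\Lambda)=\frac{\pi-2}4\operatorname{tr}V^\star .
$$

*Part 5.* For almost every $z>0$, symmetry and convergence of Riemann sums give
$$
\psi_m(z)=\frac1{2m}\sum_{|z_j|<z}\frac1{\varphi(z_j)}\longrightarrow\frac12\int_{\Phi(-z)}^{\Phi(z)}\frac{d\nu}{\varphi(\Phi^{-1}(\nu))}=z .
$$
For $z_j\ge0$, we have $(m+1)^{-1}\le1-\Phi(z_j)\le2\varphi(z_j)$. If also $j<m$, then $(m+1)^{-1}\le\varphi(z_j)(z_{j+1}-z_j)$. Use the first bound for the largest $z_j<z$ and the second for the others. This gives $|\psi_m(z)|\le2|z|+4$. By dominated convergence, $\psi_m$ tends to the identity in Gaussian $L^2$.

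For centered $g_1,g_2$ and standard jointly normal $Z_1,Z_2$ with correlation $\rho$, the Hermite expansion gives
$$
|\mathbb Eg_1(Z_1)g_2(Z_2)|\le|\rho|\,\|g_1\|_{L^2}\|g_2\|_{L^2}.
$$
The correlations between coordinates of $Y_t$ and $Y_0$ are $O(e^{-\mu t})$. We may therefore pass to the limit in (D.1). ∎

### D.3 Proof of Corollary 4.3

By Proposition 4.2(5), choose $m$ with $V_m\preceq(1+\varepsilon)^2V^\star$. Anderson's inequality states that increasing the covariance of a centered Gaussian law cannot increase the probability of a centered ball. Hence $r_{V_m}(\delta)\le(1+\varepsilon)r_{V^\star}(\delta)$.

For $c'$ small and $N$ large, (3.1) holds throughout the stated range of $\delta$. The last two terms in Theorem 3.2 are $o(N^{-1/2})$ and do not depend on $\delta$, while $r_{V^\star}(\delta)\ge r_{V^\star}(1/2)>0$. Absorb these terms and rescale $\varepsilon$. ∎

## E Lower Constructions

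*Proof of Proposition 5.1.* Let $\xi=-\zeta$ be the sum of a standard normal variable and an independent centered compound Poisson variable with Lévy measure $\Pi$. For $q<3$, take $\Pi(dx)=x^{-1-q}\mathbf 1\{x>1\}\,dx$. For $q=3$, take the unit mass at $1$. These laws have the stated moments.

For $z\ge0$, the characteristic function of $\xi$ has modulus between $e^{-Cz^2}$ and $e^{-z^2/2}$. Its phase is $-\vartheta(z)$, where
$$
\vartheta(z)=\int(zx-\sin zx)\,\Pi(dx).
$$
For $q=3$ this equals $z-\sin z$. For $q<3$ it equals $z^q\int_z^\infty(x-\sin x)x^{-1-q}dx$. In both cases $0\le\vartheta(z)\le Cz^q$, and $\vartheta(z)\ge cz^q$ for $z\le1$.

*Part 1.* Put $\beta=\eta^{q/2-1}$. The recursion gives
$$
y_{k+1}=\sqrt\eta\sum_{j<k}(1-\eta)^j\xi_{k-j}.
$$
Let $k\ge1/\eta$. For $t>0$, the characteristic function of $y_{k+1}$ is $\chi(t)e^{-i\Theta(t)}$, where
$$
e^{-Ct^2}\le\chi(t)\le e^{-ct^2},\qquad 0\le\Theta(t)\le C\beta t^q,\qquad \Theta(t)\ge c\beta t^q\ \text{ for }t\le1.
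$$
Fourier inversion and $\sin\Theta\ge\Theta-\Theta^2$ give
$$
\mathbb P(y_{k+1}\le0)=\frac12+\frac1\pi\int_0^\infty\frac{\chi(t)\sin\Theta(t)}{t}\,dt\ge\frac12+c\beta-C\beta^2 .
$$
The Gaussian component makes the density of $y_{k+1}$ bounded by a constant. Thus, for some $c_1>0$ and all small $\eta$,
$$
\mathbb P(y_{k+1}\le-c_1\beta)\ge\tfrac12+c_1\beta.
$$

Let $I_k=\mathbf 1\{y_k\le-c_1\beta\}$ for all $k\ge1$. The mean of $N^{-1}\sum_kI_k$ is at least $\frac12+c_1\beta-C/T$.

For $j\ge1/\eta$, the variable $y_{k+j}$ equals $(1-\eta)^jy_k$ plus an independent variable with bounded density. Hence $\mathbb E[I_{k+j}\mid y_k]$ is $Ce^{-\eta j}$-Lipschitz in $y_k$. Since $\operatorname{Var}y_k\le C$, we obtain $|\operatorname{Cov}(I_k,I_{k+j})|\le Ce^{-\eta j}$. This bound is trivial for $j<1/\eta$. Therefore $N^{-1}\sum_kI_k$ has variance at most $C/T$.

By assumption, $\beta^2T=N\eta^{q-1}\to\infty$. Chebyshev's inequality shows that $N^{-1}\sum_kI_k>1/2$ with probability tending to one. On that event,
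$$
\widehat x_N\le-c_1\sqrt\eta\,\beta=-c_1\lambda^{-(q-1)}.
$$

*Part 2.* For $q<3$, we have $\mathbb P(\xi\ge x)\ge cx^{-q}$ for $x\ge1$. Hence the event $E=\{\eta\xi_1\ge2e^{2\eta N}\}$ has probability at least $c\eta^qe^{-2q\eta N}$.

For $2\le k\le N$, write $x_k=(1-\eta)^{k-2}\eta\xi_1+x_k'$. The sequence $(x_k')$ is independent of $\xi_1$, and $\mathbb E(x_k')^2\le C\eta$. By Markov's inequality, for small $\eta$, with probability at least $1/2$ at most $N/4$ of the $|x_k'|$ exceed one.

On $E$, the first term of $x_k$ is at least $2$, since $(1-\eta)^N\ge e^{-2\eta N}$. When both events occur, at least $3N/4-1>N/2$ iterates are at least $1$. Thus
$$
\mathbb P(\widehat x_N\ge1)\ge c\eta^qe^{-2q\eta N}\ge e^{-C\eta N},
$$
where the last step uses $\eta N\ge\log(1/\eta)$. ∎
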